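# A short proof of a uniform risk bound for distribution function estimation with heteroscedastic measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every observation has its own error distribution, a distribution function can be estimated by integrating a deconvolution density estimator. Wang, Fan and Wang (2010) stated a bound for the mean squared error of this estimator, uniform over the real line, for specially chosen truncation points and bandwidths. They assumed a Hölder smooth density, a band-limited kernel and Condition C of Delaigle and Meister. We give a short, self-contained proof under their hypotheses, with explicit rules for choosing the two sequences. The main observation is that the denominator of the estimator is a multiple of a characteristic function, so a single random shift cancels it. No moments of the errors are needed, and the pointwise decay condition on the kernel is dropped. We also show that the bound can fail for arbitrary sequences.

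**Keywords**

Distribution function; Deconvolution; Heteroscedasticity; Measurement errors; Smoothing inequality

## 1. Introduction

Data pooled from several instruments, laboratories or subjects are seldom measured with equal precision. Recovering the distribution of the underlying variable is then a deconvolution problem in which the error law changes from one observation to the next.

For a common error law, the deconvolution kernel density estimator was studied by Stefanski and Carroll (1990) and Fan (1991). Fan estimated the distribution function by integrating it from a finite lower limit. Hall and Lahiri (2008) obtained uniform risk bounds for the untruncated integral, with symmetric errors whose characteristic function decays at most polynomially. Dattner et al. (2011) used a direct inversion formula, and Dattner et al. (2016) obtained optimal rates for the integrated estimator through Fourier multiplier theory. Recently, Mynbaev et al. (2026) gave pointwise bounds for an estimator that integrates over a moving window.

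Delaigle and Meister (2008) constructed a density estimator for heteroscedastic errors. Wang, Fan and Wang (2010), cited below as WFW, applied Fan's truncation to it. Their Theorem 1 bounds the mean squared error uniformly in the evaluation point $x$, and we know of no proof of it other than theirs. That proof bounds the variance by a multiple of $M_n+|x|$, where $-M_n$ is the truncation point, so it does not reach the supremum over $x$. Its bias bound rests on a separate estimate of the tails of the kernel. The choice of truncation point and bandwidth is left open in the statement.

Here we derive the theorem, including the supremum, from two one-line identities. The first is the familiar formula for the mean of the estimator. Used at both ends of the interval of integration, it makes the tail estimate unnecessary. The second says that a suitable random shift turns each deconvolution kernel into an average of translates of the ordinary kernel. It bounds every summand of the estimator independently of $x$. We remove the shift by the absorption step from the proof of Esseen's (1945) smoothing inequality; see also Bhattacharya and Ranga Rao (1976) and Bobkov (2016). That step is classical, and our contribution is its use with this particular shift.

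Section 2 states the theorem and discusses the smoothing parameters. Section 3 compares the argument with earlier ones. The proofs are in the Appendix.

## 2. Estimation method

We observe
$$Y_j=X_j+U_j,\qquad j=1,\dots,n,$$
where all the $X_j$ and $U_j$ are independent. The $X_j$ have density $f$ and distribution function $F$. Each $U_j$ has a known density, which may depend on $n$, and characteristic function $\varphi_j$. Put
$$S(t)=\sum_{j=1}^n|\varphi_j(t)|^2 .$$

### 2.1. The Fourier-type estimator

Let $K$ be a real, even, continuous and integrable kernel with $\int K=1$. Write $\varphi_K(t)=\int e^{itu}K(u)\,du$, $\kappa=\int|K|$ and $K_h(u)=K(u/h)/h$. For a bandwidth $h=h_n>0$ and a number $M=M_n>0$, the estimator of WFW is
$$\widehat F_n(x)=\sum_{j=1}^n\int_{-M}^{x}k_j(u-Y_j)\,du,\qquad k_j(u)=\frac1{2\pi}\int e^{-itu}\,\varphi_K(ht)\,\frac{\varphi_j(-t)}{S(t)}\,dt. \tag{1}$$
Their conditions are as follows.

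1. $|f^{(m)}(x)-f^{(m)}(y)|\le C|x-y|^\alpha$ for all $x,y$, where $m\ge0$ is an integer and $0<\alpha\le1$.
2. $K(x)<D|x|^{-m-2}$ for all $x$.
3. $\varphi_K$ vanishes outside $[-1,1]$.
4. Condition C of Delaigle and Meister (2008) holds. That is, there are constants $a,p,c_1>0$, $c_2\ge1$ and $T\ge0$, independent of $j$ and $n$, and positive decreasing functions $\underline\varphi_j,\overline\varphi_j$, possibly depending on $n$, such that
   - $P(|U_j|\le a)\ge p$;
   - $|\varphi_j(t)|\ge\underline\varphi_j(\max\{|t|,T\})$ for all $t$;
   - $|\varphi_j(t)|\le\overline\varphi_j(t)$ and $|\varphi_j'(t)|\le\overline\varphi_j(t)$ for $t>T$;
   - $\underline\varphi_j(t)\ge c_1\overline\varphi_j(c_2t)$ for $t>0$.

We do not use Condition 2. Condition 4 gives $|\varphi_j(t)|\ge\underline\varphi_j(\omega)\ge c_1|\varphi_j(c_2\omega)|>0$ whenever $\omega>T$ and $|t|\le\omega$. The proof of the theorem needs only the resulting inequality
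$$S(t)\ge c_1^2\,S(c_2\omega)>0\qquad(\omega>T,\ |t|\le\omega). \tag{2}$$
In particular, each $k_j$ is well defined, real, bounded and square integrable.

We allow two types of kernel.

- **(P)** $K$ is a probability density with finite variance. This is the standing assumption of WFW.
- **(H)** $\int|u|^{m+\alpha+1}|K(u)|\,du<\infty$ and $\int u^lK(u)\,du=0$ for $1\le l\le m+1$. This is the usual higher-order assumption.

When $m=0$, every kernel of type (P) is also of type (H).

To specify the smoothing parameters, let $N$ be uniform on $\{1,\dots,n\}$ and let $(U_j')$ be a copy of $(U_j)$, with $N$, $(U_j)$ and $(U_j')$ independent. Then
$$V=U_N-U_N'\quad\text{has characteristic function}\quad S(t)/n. \tag{3}$$
Let $R_n$ be the upper quartile of $|V|$, that is, the least $R$ with $P(|V|>R)\le1/4$. Define also
$$J_n=\frac1{2\pi}\int\frac{|\varphi_K(h_nt)|^2}{S(t)}\,dt,$$
$$r_n=h_n^{2(m+\alpha+1)}+F^2\big(-M_n(1-h_n)\big)+M_n^{-2m-2}+\frac{M_n}{h_nS(1/h_n)}.$$
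The four terms of $r_n$ are those of the bound in WFW. Our rules for choosing the sequences are:

- **(a)** $R_n=O(M_n)$;
- **(b)** $J_n=O\big([h_nS(1/h_n)]^{-1}\big)$;
- **(c)** $h_n^4=O(r_n)$, required only if $K$ is not of type (H).

**Theorem 1**—*Assume Conditions 1, 3 and 4, and let $K$ be of type (P) or (H). Then there exist sequences $M_n\to\infty$ and $h_n\to0$ obeying (a)–(c), and for every such pair*
$$\sup_{-\infty<x<\infty}E\big[\widehat F_n(x)-F(x)\big]^2=O(r_n). \tag{4}$$

**Remark 1**—The proof gives more. For every $n$, $h$ and $M$, without (a)–(c),
$$\sup_xE\big[\widehat F_n(x)-F(x)\big]^2\le\big\{2\|F*K_h-F\|_\infty+F(-M)\big\}^2+\frac{8\kappa^2}{n}+32R_nJ_n. \tag{5}$$
Thus the term $M_n^{-2m-2}$ in (4) can be omitted for kernels of type (H). When $R_n$ is bounded, the variance bound needs no factor $M_n$.

### 2.2. Choice of smoothing parameters

Since (a)–(c) can always be met, they put no further restriction on the model. In the usual models, (a) and (b) do not restrict the sequences either.

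Rule (a) holds for every $M_n\to\infty$ if the error laws are tight. It also does so under Condition 4 if the errors come from one location-scale family, with $U_j$ distributed as $\mu_j+\sigma_jZ$. Indeed, $Z$ then has mass at least $p$ on an interval of length $2a/\sigma_j$. Since $Z$ has a density, the $\sigma_j$ are bounded, and hence so is $R_n$.

Rule (b) is the estimate used without comment at the end of the variance calculation in WFW. Since $|\varphi_K|\le\kappa$, for any $c>0$,
$$S(t)\ge c\,S(1/h_n)\ \text{ for }|t|\le1/h_n\quad\Longrightarrow\quad J_n\le\frac{\kappa^2}{\pi c\,h_nS(1/h_n)}. \tag{6}$$
So (b) holds for every bandwidth if the $|\varphi_j|$ decrease on $[0,\infty)$, as they do for normal, Laplace, gamma and Cauchy errors. In general, the proof shows that any bandwidth sequence tending to zero obeys (b) after a change by a factor of at most $c_2$.

**Remark 2**—For example, with centered normal or Laplace errors of bounded variances and a kernel of type (H), the bound (4) holds under Conditions 1 and 3 for *all* sequences $M_n\to\infty$ and $h_n\to0$.

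Rule (c) concerns only probability kernels with $m\ge1$, and there it cannot be weakened.

**Proposition 1**—*Assume Conditions 1, 3 and 4 with $m\ge1$, and let $K$ be of type (P). If (4) holds for sequences $M_n\to\infty$ and $h_n\to0$, then $h_n^4=O(r_n)$.*

**Remark 3**—Take $X_j$ standard normal, $m=2$, $\alpha=1$, $\varphi_j(t)=(1+t^2)^{-1}$, and $K(u)$ proportional to $u^{-4}\sin^4(u/4)$. Conditions 1–4 and (P) hold. For $h_n=n^{-1/12}$ and $M_n=1/h_n$ we have $r_n=O(h_n^6)$, so (4) fails. The restriction to specially chosen sequences in the theorem of WFW is therefore essential.

## 3. Discussion

The proof uses Fourier inversion, Plancherel's identity, the Cauchy–Schwarz inequality and Taylor's formula. It simplifies the argument of WFW in two places.

For the bias, WFW treat the truncation error $\int F(-M-hu)K(u)\,du$ separately, which is the source of Condition 2 and of the term $M^{-2m-2}$. This integral equals $F(-M)$ plus the smoothing error at $-M$, and the smoothing error has to be bounded uniformly in any case.

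For the variance, we bound each summand by its maximum, so the law of $Y_j$ plays no part. Cauchy–Schwarz alone then gives the bound $|x+M|J_n$, which is of the order that the calculation in WFW reaches. The random shift replaces the length $|x+M|$ by the quartile $R_n$. There is no splitting into low and high frequencies, no differentiation of characteristic functions, and no distinction between ordinary smooth and supersmooth errors.

We do not claim that (4) gives optimal rates. For a common ordinary smooth error law, the more detailed analyses of Hall and Lahiri (2008) and Dattner et al. (2011, 2016) give sharper rates under their own assumptions.

## Appendix

### Proof of Theorem 1

Replacing $u$ by $u-W$ in the formula for $k_j$ and averaging over a random variable $W$ multiplies the integrand by the characteristic function of $W$. Take $W=U_j$ and sum over $j$, or take $W=V$ and use (3). In both cases $S$ cancels, and Fourier inversion gives
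$$\sum_{j=1}^nE\,k_j(u-U_j)=K_h(u),\qquad E\,k_j(u-V)=\frac1n\,E\,K_h(u+U_j). \tag{7}$$

*Variance.* Fix $x$. Then $\widehat F_n(x)=\sum_jG_j(Y_j)$, where
$$G_j(y)=\int_{-M-y}^{x-y}k_j(u)\,du .$$
Since $k_j$ is bounded, $A_j=\sup_y|G_j(y)|$ is finite. The second identity in (7) gives $|E\,G_j(y+V)|\le\kappa/n$. A shift by $v$ moves each limit of integration by $|v|$, so Cauchy–Schwarz gives $|G_j(y+v)-G_j(y)|\le2|v|^{1/2}\|k_j\|_2$. Use this bound when $|V|\le R_n$, and the bound $2A_j$ on the remaining event, which has probability at most $1/4$. Then
$$|G_j(y)|\le|E\,G_j(y+V)|+E\,|G_j(y+V)-G_j(y)|\le\frac\kappa n+2R_n^{1/2}\|k_j\|_2+\frac{A_j}2 .$$
Taking the supremum over $y$ yields $A_j\le2\kappa/n+4R_n^{1/2}\|k_j\|_2$. Plancherel's identity gives $\sum_j\|k_j\|_2^2=J_n$, as in the density calculation of Delaigle and Meister (2008). By independence,
$$\operatorname{Var}\widehat F_n(x)\le\sum_{j=1}^nA_j^2\le\frac{8\kappa^2}n+32R_nJ_n. \tag{8}$$
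The right side does not depend on $x$. By (a), (b) and $S\le n$, it is $O\big(M_n/[h_nS(1/h_n)]\big)$.

*Bias.* Put
$$b(x)=(F*K_h)(x)-F(x)=\int\{F(x-hu)-F(x)\}K(u)\,du.$$
The first identity in (7) gives $E\widehat F_n(x)=\int_{-M}^x(f*K_h)(u)\,du$, so
$$E\widehat F_n(x)-F(x)=b(x)-b(-M)-F(-M). \tag{9}$$
Together with (8), this proves (5). Since $F(-M)\le F(-M(1-h))$, the bound (4) follows once we show that $\|b\|_\infty^2=O(r_n)$.

Let $P_x(z)=\sum_{l=0}^{m+1}F^{(l)}(x)z^l/l!$. By Condition 1 and Taylor's formula,
$$|F(x+z)-P_x(z)|\le C|z|^{m+\alpha+1}. \tag{10}$$
If $K$ is of type (H), then $\int P_x(-hu)K(u)\,du=F(x)$, and (10) gives $\|b\|_\infty=O(h^{m+\alpha+1})$.

Otherwise $K$ is of type (P) and $m\ge1$. By (10), $|P_x|\le1+C$ on $[-1,1]$ for every $x$. All norms on the polynomials of degree at most $m+1$ are equivalent, so the coefficients of $P_x$ are bounded uniformly in $x$. In particular $F''$ is bounded. As $K$ is even, $\|b\|_\infty\le\frac12h^2\|F''\|_\infty\int u^2K(u)\,du$, and (c) gives $\|b\|_\infty^2=O(r_n)$.

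*Existence of the sequences.* Take any $M_n\to\infty$ with $M_n\ge R_n$, so that (a) holds. Take any $\omega_n\to\infty$ with $\omega_n>T$, and let $1/h_n$ minimize the continuous even function $S$ on $[\omega_n,c_2\omega_n]$. By minimality and (2), the hypothesis of (6) holds with $c=\min\{1,c_1^2\}$, which gives (b). If (c) is required, choose $\omega_n\ge M_n^{(m+1)/2}$; then $h_n^4\le M_n^{-2m-2}\le r_n$. ∎

### Proof of Proposition 1

The function $F''=f'$ is continuous and, as shown above, bounded. Taylor's formula and dominated convergence give
$$h^{-2}b(x)\to\tfrac12f'(x)\int u^2K(u)\,du\qquad(h\to0).$$
A density on the line is not affine, so there are points $x,x'$ with $f'(x)\ne f'(x')$. By (9), the biases at these points differ by $b(x)-b(x')$. For large $n$, one of the two biases therefore has absolute value at least $\delta h_n^2$, with $\delta>0$ independent of $n$. The left side of (4) is then at least $\delta^2h_n^4$, and the claim follows. ∎
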